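# Joint Identification and Sensing with Two Senders: How the Dynamics of a Gaussian State Determine the Number of Identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In identification (ID), introduced by Ahlswede and Dueck, a receiver only has to decide whether two messages coincide. In existing models of joint ID and sensing, the gain in code size comes from feedback, and sensing enters as a constraint. We study a model in which the sensed state is itself the resource. Two power-limited senders use additive Gaussian channels with a common Gaussian state process. Each has noiseless feedback from its own channel, and the receiver must decide whether they hold the same identity. The two error probabilities are fixed and positive, with sum below one.

For every state covariance and large blocklength $n$, we determine $\log\log N$ up to absolute constant factors, where $N$ is the largest number of identities. The direct part takes $\lceil\sqrt n\rceil$ extra channel uses. The converse covers every Boolean task with $N$ pairwise distinguishable inputs.

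For an autoregressive state started at rest, three laws result. If some pole lies outside the unit circle, the double-exponential capacity is exactly the sum of $\log|z|$ over those poles $z$, although the senders' observations have no common part. If no pole lies outside and the largest multiplicity on the circle is $m\ge1$, then $\log\log N=\Theta(n^{2m/(2m+1)}(\log n)^{1/(2m+1)})$. If all poles lie inside, then $\log\log N=\Theta((\log n)^2)$. For a memoryless state probed on a schedule fixed in advance, we also find the tradeoff with the average sensing distortion up to constant factors.

## I. Introduction

Ahlswede and Dueck [1] showed that a receiver who only asks whether one particular message was sent can be served with doubly exponentially many messages. Noiseless feedback raises the rate [2], because both ends then know the channel output and can use it to select a hash function. Over a Gaussian channel with noiseless feedback, the number of identities is unbounded [3].

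Feedback also lets a sender estimate the channel state, which is the basis of joint communication and sensing [4]. Labidi, Zhao, Deppe and Boche [5] combined this with ID and proposed that sensing be viewed as a resource for identification. Later work treats multiple access [6], noisy feedback [7] and simultaneous transmission [8]. In the formulas of [5], however, the state matters only through the averaged channel and the set of admissible inputs. Channel noise supplies randomness just as well as the state does. This leaves open what the sensed object itself is worth.

We isolate that quantity in a setting suggested by the applications in [5], namely digital twins, control systems and the tracking of nanomachines. Two devices sense the same object through independent noise. Each holds an identity, such as its current configuration, and a monitor that knows neither identity must decide whether they agree. Feedback tells each device only its own channel output. Hence all correlation between the devices comes from the object.

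In communication complexity this is the simultaneous message model. With independent randomness, $k$-bit messages can test equality of $2^{\Theta(k^2)}$ identities [9], [10], and Babai and Kimmel [11] extended the converse to all functions. Imperfectly shared randomness was introduced in [12], [13]. Bavarian, Gavinsky and Ito [12] showed that constant communication suffices if unlimited correlated samples are available. The closest work we know is by Kundu and Lalonde [14]. For i.i.d. correlated bits, they test equality with $2^{O(d)}$ bits and $2^{O(d)}(\log N)^{1/d}$ samples, which gives $\log\log N=\Omega((\log n)^2)$ when both budgets are $n$. They also show that constant communication requires $(\log N)^{\Omega(1)}$ samples. In our problem the communication is of the same order as the number of samples, and the samples have memory.

We solve the problem up to absolute constant factors in $\log\log N$, for additive Gaussian channels and an arbitrary Gaussian state (Theorem 3). No other Boolean task does better in this sense. For autoregressive states started at rest, the poles decide the growth law (Theorem 5). An unstable state gives a positive double-exponential capacity, which we find exactly. A random walk gives $\log\log N=\Theta(n^{2/3}(\log n)^{1/3})$.

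The main difficulty is the converse. Our argument builds on the pinning lemma [15], [16], which says that revealing a few random values of a random field makes two *independent* locations nearly independent. We need this for two *correlated* locations. We obtain it by revealing the field along compositions of coalescing random maps, an idea borrowed from coupling from the past [17]. The maps are Wilson's layered multishift couplers [18], used here as a discrete analogue of Arratia's flow [19]. The direct part uses random hyperplane hashing [20].

*Outline:* Section II defines the model and states the main results. Section III proves them. Section IV adds a probing schedule and an average distortion constraint. Section V discusses what remains open.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\{x\}$ for the fractional part of $x$. Entropies and $\log$ are to base 2, and $\ln$ is the natural logarithm. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

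## II. System Models and Main Results

Let $(S_t)_{t\ge1}$ be a centered Gaussian process, not necessarily stationary. Sender $\ell\in\{1,2\}$ uses the channel
$$Y_{\ell,t}=X_{\ell,t}+S_t+Z_{\ell,t}.\tag{1}$$
The $Z_{\ell,t}$ are i.i.d. standard normal and independent of the state. The receiver sees both output sequences. Through feedback, sender $\ell$ learns $S_t+Z_{\ell,t}$, so the quality of its state estimate does not depend on the code.

Throughout, we fix $P>0$ and $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$.

**Definition 1.** A *feedback strategy* of length $n$ for sender $\ell$ consists of Borel maps $X_{\ell,t}=f^t(Y_\ell^{t-1},\Omega_\ell)$ that always satisfy $\sum_{t\le n}X_{\ell,t}^2\le nP$. Here $\Omega_1,\Omega_2$ are uniform on $[0,1]$ and independent of each other, of the state and of the noise. The strategy is *deterministic* if it ignores $\Omega_\ell$.

**Definition 2.** A *task of size $N$* is a function $F:[N]\times\mathcal J\to\{0,1\}$ whose rows $F(i,\cdot)$ are pairwise distinct. A code for $F$ consists of strategies $(f_i)_{i\in[N]}$ for sender 1, strategies $(g_j)_{j\in\mathcal J}$ for sender 2, and a Borel set $\mathcal D\subset\mathbb R^{2n}$. The probability $p_{ij}$ that $(Y_1^n,Y_2^n)\in\mathcal D$ under $(f_i,g_j)$ must satisfy
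$$p_{ij}\ge1-\lambda_1\ \text{ if }F(i,j)=1,\qquad p_{ij}\le\lambda_2\ \text{ if }F(i,j)=0.$$
*Identification* is the task $F(i,j)=\mathbf 1\{i=j\}$.

Let $N_{\rm ID}(n)$ be the largest size of an ID code with deterministic strategies. Let $N_{\rm all}(n)$ be the largest size of any task that has a code, with randomization allowed. Thus $N_{\rm ID}(n)\le N_{\rm all}(n)$, and randomized ID lies between the two.

Let $s_1,\dots,s_n$ be the eigenvalues of the covariance matrix of $S^n$. Define
$$\rho_r=\frac{s_r}{1+s_r},\qquad I_h=\frac12\sum_{r=1}^n\log\frac1{1-\rho_r^{2h}},\qquad \Phi_n=\min_{h\in\{1,2,\dots\}}\big(h\log n+I_h\big).$$

**Theorem 3.** *There are absolute constants $c,C>0$ and an $n_0=n_0(P,\lambda_1,\lambda_2)$ such that, for every centered Gaussian state process and every $n\ge n_0$,*
$$\log\log N_{\rm ID}(n+\lceil\sqrt n\rceil)\ge c\,\Phi_n,\qquad \log\log N_{\rm all}(n)\le C\,\Phi_n .$$

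**Remark 4.** Consider the Markov chain that alternately redraws one sender's observation given the other's. Then $I_h$ is the mutual information that survives $h$ steps, and $\Phi_n$ charges $\log n$ for each step. Without a state, $\Phi_n=\log n$, so $\log N$ is polynomial in $n$ despite the feedback. Any faster growth is due to the sensed state.

Now let the state be autoregressive and started at rest:
$$S_t+a_1S_{t-1}+\dots+a_pS_{t-p}=W_t,\qquad S_t=0\ \text{ for }t\le0.\tag{2}$$
Here $p\ge1$, the $a_r$ are real, and the $W_t$ are i.i.d. $\mathcal N(0,\sigma_W^2)$ with $\sigma_W>0$. The *poles* $z_1,\dots,z_p$ are the roots of $a(z)=z^p+a_1z^{p-1}+\dots+a_p$. Put
$$H_+=\sum_{r=1}^p\log\max\{1,|z_r|\}.$$
Let $m$ be the largest multiplicity of a pole on the unit circle, with $m=0$ if there is none.

**Theorem 5.** *For the state (2), the following hold for both $N=N_{\rm ID}(n)$ and $N=N_{\rm all}(n)$.*

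1. *If $H_+>0$, then $\displaystyle\lim_{n\to\infty}\frac1n\log\log N=H_+$.*
2. *If $H_+=0$ and $m\ge1$, then $\log\log N=\Theta\big(n^{2m/(2m+1)}(\log n)^{1/(2m+1)}\big)$.*
3. *If $H_+=0$ and $m=0$, then $\log\log N=\Theta\big((\log n)^2\big)$.*

*The implied constants depend only on $a$ and $\sigma_W$.*

**Remark 6.** Part 1 is a capacity theorem with a strong converse. The capacity depends on neither $P$ nor $\sigma_W$. It is positive even though the two observations have a strictly positive joint density, and hence no common part in the sense of Gács and Körner [21]. The quantity $H_+$ is also the data rate needed to stabilize the system (2) over a digital link [22], [23].

## III. Proof of the Main Results

Express $S^n+Z_\ell^n$ in an orthonormal eigenbasis of the state covariance, and scale each coordinate to unit variance. Call the result $U_\ell\in\mathbb R^n$. The pairs $(U_{1,r},U_{2,r})$, $r\in[n]$, are independent standard normal pairs with correlations $\rho_r$. We call them *modes* and write $\alpha_r=\ln(1/\rho_r)\in(0,\infty]$.

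### A. Direct Proof of Theorem 3

We begin with an estimate for the angle between correlated Gaussian vectors.

**Lemma 7.** *There is an absolute constant $C_0\ge1$ with the following property. If $u,v\in\mathbb R^b$, $b\ge3$, consist of independent standard normal pairs with correlation $\rho\in(0,1)$, then $\mathbb E|\cos\angle(u,v)|^{-1/2}\le\rho^{-C_0}$.*

*Proof.* Let $\sigma^2=1-\rho^2$ and $\mu=\rho\|u\|/\sigma$. Given $u$, the vector $v/\sigma$ has a component $W\sim\mathcal N(\mu,1)$ along $u$. Its orthogonal component is independent of $W$ and has mean squared length $b-1$. By Jensen's inequality,
$$\mathbb E\big[|\cos\angle(u,v)|^{-1/2}\,\big|\,u,W\big]\le(1+b/W^2)^{1/4}.$$
If $|W|\ge\mu/2$, the right side is at most $1+b/\mu^2$. If $|W|<\mu/2$, it is at most $1+b|W|^{-1/2}$, and the density of $W$ there is at most $e^{-\mu^2/8}$. So the expectation given $u$ is at most
$$1+b/\mu^2+3b\sqrt\mu\,e^{-\mu^2/8}\le1+Cb/\mu^2 .$$
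Since $\mathbb E[b/\|u\|^2]=b/(b-2)\le3$, the full expectation is at most $1+C\sigma^2/\rho^2$ for some $C\ge1$. Bernoulli's inequality bounds this by $(1+\sigma^2/\rho^2)^C=\rho^{-2C}$. ∎

All our lower bounds come from the next lemma.

**Lemma 8.** *Let $d\ge0$ and $b\ge3$ be integers, and let $\mathcal R_0,\dots,\mathcal R_d\subset[n]$ be disjoint. Suppose that each of $\mathcal R_1,\dots,\mathcal R_d$ consists of $b$ modes with $\alpha_r\le\bar\alpha<\infty$. For $r\in\mathcal R_0$, let $0<\beta_r\le1/(2\alpha_r)$. Suppose that*
$$\sum_{r\in\mathcal R_0}\beta_r\alpha_r+C_0d\bar\alpha\le\frac{\ln n}{20}.\tag{3}$$
*Put $L=b^d\prod_{r\in\mathcal R_0}(1+\beta_r)^{1/2}$. Then for $n\ge n_0(P,\lambda_1,\lambda_2)$,*
$$\log\log N_{\rm ID}(n+\lceil\sqrt n\rceil)\ge\max\{\log L-5\log n,\ \tfrac13\log n\}.$$

#### 1) Coding Scheme

Both senders are silent for $n+1$ uses, so sender $\ell$ learns $U_\ell$. We may assume that sender 2 has local randomness. Indeed, it can use $\{\kappa Y_{2,n+1}\}$ with $\kappa$ large. Conditionally on the state and on all other noise variables, this is arbitrarily close to uniform in total variation.

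Each sender then transmits $K=\lceil n^{1/3}\rceil$ bits. It sends one bit per use, with amplitude $\pm\sqrt{nP/K}$, while the other sender is silent. The receiver reads the bits from $Y_{1,t}-Y_{2,t}$, in which the state cancels. All bits are correct except with probability at most $2Ke^{-nP/(4K)}$. Sending the identity itself gives $\log\log N\ge\frac13\log n$, so we may now assume $L\ge n^5$.

For $\beta>0$, define unit vectors
$$e_\beta(x)=e^{-\beta x^2/2}\big((\sqrt\beta x)^j/\sqrt{j!}\big)_{j\ge0},\qquad\text{so that}\qquad\langle e_\beta(x),e_\beta(x')\rangle=e^{-\beta(x-x')^2/2}.$$
Sender 2 first mixes local Gaussian noise into its modes in $\mathcal R_1,\dots,\mathcal R_d$, so that they keep unit variance and have correlation exactly $e^{-\bar\alpha}$. Sender $\ell$ then forms
$$\Psi_\ell=\bigotimes_{r\in\mathcal R_0}e_{\beta_r}(U_{\ell,r})\ \otimes\ \bigotimes_{j=1}^d\frac{U_{\ell,\mathcal R_j}}{\|U_{\ell,\mathcal R_j}\|}.$$

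These vectors have two properties. First,
$$\mathbb E\langle x,\Psi_\ell\rangle^2\le\|x\|^2/L\quad\text{for every }x.\tag{4}$$
To see this, note that the tensor factors are independent. Each normalized block has second-moment matrix $\mathrm{Id}/b$. For a standard normal $U$, the second-moment operator of $e_\beta(U)$ has the same norm as the integral operator with kernel $e^{-\beta(x-x')^2/2}$ under the Gaussian measure. By Schur's test, this norm is at most $\sup_x\mathbb Ee^{-\beta(x-U)^2/2}=(1+\beta)^{-1/2}$.

Second, $\Psi_1$ and $\Psi_2$ overlap. For $r\in\mathcal R_0$,
$$\mathbb E\,e^{\beta_r(U_{1,r}-U_{2,r})^2/4}=(1-\beta_r(1-\rho_r))^{-1/2}\le e^{\beta_r\alpha_r}.$$
With Lemma 7 and (3), this gives $\mathbb E|\langle\Psi_1,\Psi_2\rangle|^{-1/2}\le n^{1/20}$. Put $\gamma=n^{-1/8}$. By Markov's inequality, $|\langle\Psi_1,\Psi_2\rangle|\ge2\gamma$ except with probability $\sqrt2\,n^{-1/80}$.

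Truncate both vectors to a sufficiently large finite set of coordinates. Then (4) still holds, $\|\Psi_\ell\|\le1$, and
$$\Pr\{|\langle\Psi_1,\Psi_2\rangle|<\gamma\}\le2n^{-1/80}.\tag{5}$$

Assign to each identity $i$ a matrix $G_i$ with $K$ rows. A sender $\ell$ with identity $i$ transmits the signs of $G_i\Psi_\ell$. The receiver accepts if the inner product of the two sign vectors has absolute value at least $K\gamma/\pi$.

#### 2) Error Analysis

Draw the entries of all the $G_i$ independently from $\mathcal N(0,1)$, and fix a pair $(i,j)$. Let $\mathcal E\subset\mathbb R^{2K}$ be the set of vectors whose signs lead to a wrong decision for this pair. Define
$$\zeta(x)=\max\{0,\,1-n\,\mathrm{dist}(x,\mathcal E)\},\qquad E_{ij}(G)=\mathbb E_{\Psi_1,\Psi_2}\,\zeta(G_i\Psi_1,G_j\Psi_2).$$
Apart from transmission errors, the error probability of the pair is at most $E_{ij}(G)$.

Condition on $\Psi_1,\Psi_2$ with $|\langle\Psi_1,\Psi_2\rangle|\ge\gamma$. The $K$ products of corresponding signs are i.i.d. Their mean is zero if $i\ne j$. If $i=j$, it is $\frac2\pi\arcsin\cos\angle(\Psi_1,\Psi_2)$, which has absolute value at least $2\gamma/\pi$.

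Moreover, $\zeta(x)>0$ implies that $x\in\mathcal E$ or that some coordinate of $x$ has absolute value at most $1/n$. Every coordinate is Gaussian with standard deviation at least $\gamma$. Hoeffding's inequality and (5) therefore give
$$\mathbb E\,E_{ij}(G)\le2n^{-1/80}+2e^{-K\gamma^2/(2\pi^2)}+\frac{2K}{n\gamma}\longrightarrow0 .$$

By (4) and the Cauchy–Schwarz inequality, $E_{ij}$ is $n\sqrt{2/L}$-Lipschitz in the entries of $G$. A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [24]. Hence
$$\Pr\{E_{ij}(G)>\mathbb E\,E_{ij}(G)+1/n\}\le e^{-L/(4n^4)}.$$
For $N=\lceil2^{L/n^5}\rceil$ and $n\ge12$, we have $N^2e^{-L/(4n^4)}<1$. So one choice of the matrices works for all pairs. This proves Lemma 8. ∎

#### 3) Choice of the Parameters

Let $V=16\log\log N_{\rm ID}(n+\lceil\sqrt n\rceil)$. By Lemma 8, $V\ge5\log n$, and every admissible choice of parameters has $\log L\le V$. Put $h=\lceil40C_0V/\ln n\rceil$. Then $h\log n\le CV$, and it remains to show that $I_h\le CV$.

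For an integer $l\ge1$, let $n_l$ be the number of modes with $\alpha_r\le l/h$. We claim that
$$n_l\le2^{l+1}h\ln n .\tag{6}$$
Set $\bar\alpha=l/h$ and $d=\lfloor h\ln n/(20C_0l)\rfloor$. If $d=0$, then $l>2V\ge\log n$, and (6) follows from $n_l\le n$. Otherwise $d\ge V/l$. Put $b=\lfloor n_l/d\rfloor$. Either $b\le2$, or Lemma 8 with $\mathcal R_0=\emptyset$ gives $d\log b\le V$. In both cases $b\le2^l$, and $n_l<d(b+1)$ proves (6).

By (6), the modes with $h\alpha_r>1$ contribute to $I_h$ at most
$$C\sum_{l\ge2}n_le^{-2(l-1)}\le Ch\ln n .$$
Let $\mathcal R_0$ consist of the remaining $n_1\le4h\ln n$ modes. The choice $\beta_r=1/(80h\alpha_r)$ and $d=0$ satisfies (3). Since
$$\frac1{1-\rho_r^{2h}}\le1+\frac1{2h\alpha_r}\le40(1+\beta_r),\tag{7}$$
these modes contribute at most $V+Ch\ln n$. Thus $\Phi_n\le CV$, which is the direct part. ∎

### B. Converse Proof of Theorem 3

We prove a sharper bound, in which $I_h$ has coefficient one.

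**Lemma 9.** *For $n\ge n_0(P,\lambda_1,\lambda_2)$ and every integer $h\ge1$,*
$$\log\log N_{\rm all}(n)\le I_h+C\sum_{r=1}^n\rho_r^{2h}+Ch\log n .$$

Since $\sum_r\rho_r^{2h}\le2I_h$, Lemma 9 implies the converse. Its proof has four steps.

#### 1) Reduction to Finite Reports

Take a code for a task of size $N$, and round every channel input to the nearest multiple of $1/n$. Condition on $(S^n,\Omega_1,\Omega_2)$. By the chain rule, the divergence between the old and new output laws is at most $1/(4n)$ nats. So each $p_{ij}$ changes by at most $n^{-1/2}$.

Put $\delta=(1-\lambda_1-\lambda_2)/2$. For large $n$ and all $i\ne i'$, there are then an index $j(i,i')$ and a sign $\epsilon(i,i')$ such that
$$\epsilon(i,i')\big(p_{i,j(i,i')}-p_{i',j(i,i')}\big)\ge\delta .\tag{8}$$

Let $V_\ell=(\ell,U_\ell,\Omega_\ell)$, a random point of $\mathcal V=\{1,2\}\times\mathbb R^n\times[0,1]$. By induction on time, the rounded input sequences are Borel functions $x_i(V_1)$ and $x'_j(V_2)$. We call them *reports*. They lie in a fixed set of size at most $(2n\sqrt{nP}+3)^n\le2^k$, where $k=n^2$. The receiver's decision is a fixed $\{0,1\}$-valued function $T(V_1,V_2,x,x')$ of the two points and the two reports.

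#### 2) Coalescing Random Maps

Fix $\rho\in[0,1)$ and put $\sigma^2=1-\rho^2$. Let $\Lambda$ be $2\sigma$ times the length of a standard normal vector in $\mathbb R^3$. Let $O$ be uniform on $[0,1]$ and independent of $\Lambda$. Following [18], define
$$\psi(x)=\Lambda\big(\lfloor\rho x/\Lambda+O\rfloor-O+\tfrac12\big).$$
This is a random nondecreasing step function. Given $\Lambda$, the difference $\psi(x)-\rho x$ is uniform on $[-\Lambda/2,\Lambda/2]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. Hence $\psi(x)\sim\mathcal N(\rho x,\sigma^2)$ for every $x$.

**Lemma 10.** *Let $\bar\psi$ be the composition of $5h$ independent copies of $\psi$, and let $U$ be an independent standard normal variable. With $q=\rho^{2h}$,*
$$\mathbb E\sum_y\Pr\{\bar\psi(U)=y\mid\bar\psi\}^{1/2}\le(1-q)^{-1/4}e^{Cq}.$$

*Proof.* Follow two points under the maps. Let $g_t$ be their distance after $t$ steps, and put $x=\rho g_t$. Given $g_t$ and the next $\Lambda$, the distance $g_{t+1}$ equals $\Lambda(\lfloor x/\Lambda\rfloor+1)$ with probability $\{x/\Lambda\}$, and $\Lambda\lfloor x/\Lambda\rfloor$ otherwise. So $\xi=g_{t+1}-x$ has conditional mean zero, satisfies $|\xi|\le\Lambda$, and has conditional variance $\Lambda^2\{x/\Lambda\}(1-\{x/\Lambda\})$. It follows that, given $g_t$,
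$$\Pr\{g_{t+1}>0\}\le\min\{1,x/\sigma\},\qquad\mathbb E[\xi^2;\Lambda\le\sigma]\ge c\sigma^2\min\{1,x/\sigma\}.\tag{9}$$
The first bound uses $\mathbb E[1/\Lambda]\le1/\sigma$. For the second, the density of $\sigma/\Lambda$ is bounded below on $[1,2]$ by an absolute constant. Also, $y\mapsto\int_1^2\{yr\}(1-\{yr\})\,dr$ is continuous and positive for $y>0$, is asymptotic to $3y/2$ at zero, and tends to $1/6$ at infinity.

We now use a standard supermartingale argument for absorption times. Let $\theta=1/(\sigma\sqrt h)$ and $f(g)=1-e^{-\theta g}$. Let $\tau$ be the first $t$ with $g_t\ge1/\theta$. Since $(g_t)$ is a nonnegative supermartingale, $\Pr\{\tau<\infty\}\le\theta g_0$.

We have $e^{-y}\ge1-y+\frac13y^2\mathbf 1\{|y|\le1\}$, and $|\theta\xi|\le1$ when $\Lambda\le\sigma$. Hence, on $\{t<\tau\}$, (9) yields
$$\mathbb E[f(g_{t+1})\mid g_t]\le f(g_t)-\frac ch\Pr\{g_{t+1}>0\mid g_t\}.$$
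Summing over $t<h$ and using $f(g_0)\le\theta g_0$, we find some $t<h$ with $\Pr\{t<\tau,\ g_{t+1}>0\}\le\theta g_0/c$. Zero is absorbing, so
$$\Pr\{g_h>0\}\le\frac{Cg_0}{\sigma\sqrt h}.$$

Apply this bound to the last $h$ of the $5h$ steps. Since $\mathbb Eg_{4h}=q^2g_0$ and $h\sigma^2\ge1-q$,
$$\Pr\{g_{5h}>0\}\le\nu g_0,\qquad\text{where }\nu=Cq^2(1-q)^{-1/2}.$$
By refining dyadic partitions, the expected number of jumps of $\bar\psi$ in a unit interval is at most $\nu$.

The level sets of $\bar\psi$ are intervals. The one containing zero contributes at most $1$ to the sum in the lemma. For an integer $l\ge0$, the level sets whose left endpoint lies in $(l,l+1]$ have total Gaussian mass at most $\Pr\{U>l\}$. By the Cauchy–Schwarz and Jensen inequalities, their expected contribution is at most $(\nu\Pr\{U>l\})^{1/2}$. The negative side is symmetric. So the expectation is at most $1+C\sqrt\nu\le(1-q)^{-1/4}e^{Cq}$. ∎

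Take independent maps $\psi_r$ with parameters $\rho_r$, and an independent uniform variable $\omega^*$ on $[0,1]$. Define a random map of $\mathcal V$ by
$$\varphi(\ell,u,\omega)=\big(3-\ell,\ (\psi_r(u_r))_{r\in[n]},\ \omega^*\big).$$
If $\varphi$ is independent of $V_\ell$, then
$$(V_\ell,\varphi(V_\ell))\ \text{ has the same law as }\ (V_\ell,V_{3-\ell}).\tag{10}$$

Let $\varphi_1,\varphi_2,\dots$ be independent copies of $\varphi$, independent of $(V_1,V_2)$. For a finite set $w=\{t_1<\dots<t_r\}$, write $\varphi_w=\varphi_{t_1}\circ\dots\circ\varphi_{t_r}$, so that the largest index acts first. Let $\varphi_\emptyset$ be the identity. Put
$$R_h=\mathbb E\sum_v\Pr\{\varphi_{[h]}(V_\ell)=v\mid\varphi_1,\dots,\varphi_h\}^{1/2},$$
which does not depend on $\ell$. This expression factors over the modes, so Lemma 10 gives
$$2\log R_{5h}\le I_h+C\sum_r\rho_r^{2h}.\tag{11}$$

#### 3) A Decoupling Lemma

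Let $\Xi$ be a random variable with finite range. Let $A(v)=A(\Xi,v)$, $v\in\mathcal V$, be Borel in $v$, and suppose that each $A(v)$ takes at most $2^\kappa$ values, where $\kappa\ge1$.

For fixed points $v,v'$ and a finite set $\Gamma\subset\mathcal V$, write $A(\Gamma)=(A(u))_{u\in\Gamma}$ and
$$H(v\mid\Gamma)=H(A(v)\mid A(\Gamma)),\qquad I(v;v'\mid\Gamma)=I(A(v);A(v')\mid A(\Gamma)).$$
These quantities refer only to the randomness of $\Xi$. They are deterministic functions of their arguments, and we shall evaluate them at random arguments.

**Lemma 11.** *For every $h\ge1$ and $0<\varepsilon\le1$, there is a fixed set $\Gamma\subset\mathcal V$ with*
$$|\Gamma|\le2R_h^2(9\kappa/\varepsilon)^{5h}\qquad\text{and}\qquad\mathbb E\,I(V_1;V_2\mid\Gamma)\le\varepsilon .$$

*Proof.* Put $M=\lceil2h\kappa/\varepsilon\rceil$ and $B=\binom Mh$. Then $M\le B\le(9\kappa/\varepsilon)^h$.

For $|w|=h$, let $\mathcal L_w$ be the set of points to which $\varphi_w(V_1)$ or $\varphi_w(V_2)$ gives conditional probability at least $(R_hB^2)^{-2}$, given the maps indexed by $w$. The definition of $R_h$ implies
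$$|\mathcal L_w|\le2R_h^2B^4,\qquad\Pr\{\varphi_w(V_\ell)\notin\mathcal L_w\}\le B^{-2}.\tag{12}$$

For $0\le t\le M$ and $j\ge0$, define
$$\Gamma_t=\bigcup_{w\subset[t],\,|w|=h}\mathcal L_w,\qquad \mathcal C_{t,j}(v)=\Gamma_t\cup\{\varphi_w(v):w\subset[t],\ j\le|w|<h\}.$$
The sets $\mathcal C_{t,j}(v)$ increase with $t$ and decrease with $j$. They equal $\Gamma_t$ for $j\ge h$, and they contain $v$ for $j=0$. The numbers
$$\eta_{\ell,j}(t)=\mathbb E\,H(V_\ell\mid\mathcal C_{t,j}(V_\ell))$$
lie in $[0,\kappa]$ and are nonincreasing in $t$.

We first show that, for $t<M$ and $1\le j\le h$,
$$\mathbb E\,H\big(V_\ell\mid\mathcal C_{t,j}(V_\ell)\cup\mathcal C_{t,j-1}(V_{3-\ell})\big)\ge\eta_{\ell,j}(t+1)-\kappa/M.\tag{13}$$
The left side does not involve $\varphi_{t+1}$. By (10), we may therefore replace $V_{3-\ell}$ in it by $\varphi_{t+1}(V_\ell)$. For $w\subset[t]$,
$$\varphi_w(\varphi_{t+1}(V_\ell))=\varphi_{w\cup\{t+1\}}(V_\ell).$$
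If $j-1\le|w|\le h-2$, this point belongs to $\mathcal C_{t+1,j}(V_\ell)$. If $|w|=h-1$, then by (12) it belongs to $\Gamma_{t+1}$ except with probability $B^{-2}$. There are at most $B$ sets $w$ of the latter kind. So, except with probability $1/B\le1/M$, the whole conditioning set in (13) lies in $\mathcal C_{t+1,j}(V_\ell)$. This proves (13).

Next let $\ell(j)$ alternate between $1$ and $2$ as $j$ increases, and put
$$\mathcal B_j=\mathcal C_{t,j}(V_{\ell(j)})\cup\mathcal C_{t,j+1}(V_{\ell(j+1)}).$$
Then $\Gamma_t=\mathcal B_h\subset\dots\subset\mathcal B_0$. The set $\mathcal B_0$ contains $V_{\ell(0)}$, so $I(V_1;V_2\mid\mathcal B_0)=0$. Conditioning reduces entropy, so with $\ell=\ell(j)$,
$$\begin{aligned}I(V_1;V_2\mid\mathcal B_j)-I(V_1;V_2\mid\mathcal B_{j-1})&\le H(V_\ell\mid\mathcal B_j)-H(V_\ell\mid\mathcal B_{j-1})\\&\le H(V_\ell\mid\mathcal C_{t,j}(V_\ell))-H(V_\ell\mid\mathcal B_{j-1}).\end{aligned}$$
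Here $\mathcal B_{j-1}$ is exactly the conditioning set in (13). Summing over $j$ gives
$$\mathbb E\,I(V_1;V_2\mid\Gamma_t)\le\sum_{j=1}^h\big(\eta_{\ell(j),j}(t)-\eta_{\ell(j),j}(t+1)\big)+\frac{h\kappa}M .$$

Average over $t=0,\dots,M-1$. The differences telescope, and the average is at most $2h\kappa/M\le\varepsilon$. The sets $\Gamma_t$ are independent of $(V_1,V_2)$ and have at most $2R_h^2B^5$ points. Some realization of some $\Gamma_t$ therefore has the required properties. ∎

#### 4) Bounding the Size of the Task

Fix $h\ge1$ and put
$$\varepsilon=\delta^2/16,\qquad J=2R_{5h}^2(18k/\varepsilon)^{25h},\qquad\beta=2kJ/\varepsilon .$$
As above, information quantities are computed for fixed $V_1,V_2$, and $\mathbb E$ then averages over these points.

Choose a law $\mu$ for a random index $\Theta\in[N]$ that maximizes
$$H(\Theta)-\beta\,\mathbb E\,H(x_\Theta(V_1)).$$
Comparison with the uniform law gives
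$$H(\Theta)\ge\log N-\beta k.\tag{14}$$
Let $W$ be any finite random variable jointly distributed with $\Theta$. Comparing $\mu$ with the conditional laws given $W$, and averaging, gives
$$\beta\,\mathbb E\,I(x_\Theta(V_1);W)\le I(\Theta;W).\tag{15}$$

Let $\Xi=(\Theta,\Theta')$ consist of two independent samples from $\mu$. Define
$$A(v)=\begin{cases}\big(x_\Theta(v),\,x_{\Theta'}(v)\big),&v\text{ a point of sender 1},\\ \big(x'_{j(\Theta,\Theta')}(v),\,\epsilon(\Theta,\Theta')\big),&v\text{ a point of sender 2},\end{cases}$$
where $j(i,i)$ and $\epsilon(i,i)$ are arbitrary. Apply Lemma 11 with $\kappa=2k$ and with $5h$ in place of $h$. It gives $W=A(\Gamma)$ with $H(W)\le2kJ$ and $\mathbb E\,I(A(V_1);A(V_2)\mid W)\le\varepsilon$.

Now use (15) once for $\Theta$ and $W$, and once for $\Theta'$ and $(W,\Theta)$. This yields
$$\mathbb E\,I(A(V_1);W)\le\frac{I(\Theta;W)+I(\Theta';W,\Theta)}\beta=\frac{I(\Xi;W)}\beta\le\varepsilon .$$
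By the chain rule, $\mathbb E\,I(A(V_1);A(V_2))\le2\varepsilon$.

Write $x'=x'_{j(\Theta,\Theta')}(V_2)$, and consider
$$\epsilon(\Theta,\Theta')\Big(T\big(V_1,V_2,x_\Theta(V_1),x'\big)-T\big(V_1,V_2,x_{\Theta'}(V_1),x'\big)\Big).$$
For fixed $V_1,V_2$, this is a $[-1,1]$-valued function of $(A(V_1),A(V_2))$. Under the product of the two marginal laws its mean is zero, because the two components of $A(V_1)$ are exchangeable. By the Pinsker and Jensen inequalities, its true mean is at most $2\sqrt\varepsilon=\delta/2$. By (8), the same mean is at least $\delta\Pr\{\Theta\ne\Theta'\}$.

Hence $\Pr\{\Theta=\Theta'\}\ge1/2$. So $\mu$ has an atom of mass at least $1/2$, and $H(\Theta)\le1+\frac12\log N$. With (14),
$$\log N\le2+2\beta k=2+4k^2J/\varepsilon .$$
Since $k=n^2$ and $1/\varepsilon\le n$ for large $n$, we obtain $\log\log N\le2\log R_{5h}+Ch\log n$. Now (11) proves Lemma 9, and with it the converse of Theorem 3. ∎

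### C. Direct Proof of Theorem 5

In this subsection and the next, constants may depend on $a$ and $\sigma_W$.

Write (2) as $\mathsf A_nS^n=W^n$, where $\mathsf A_n$ is lower triangular and Toeplitz with unit diagonal. Let $\tau_1\le\dots\le\tau_n$ be its singular values. They are at most $x_1=1+\sum_r|a_r|$. Order the modes so that $s_r=\sigma_W^2/\tau_r^2$. Then $\alpha_r=\ln(1+\tau_r^2/\sigma_W^2)$, so
$$c\tau_r^2\le\alpha_r\le C\tau_r^2.\tag{16}$$

Let $\nu(x)$ be the fraction of the unit circle on which $|a(z)|\le x$. If $m\ge1$, then $cx^{1/m}\le\nu(x)\le Cx^{1/m}$ on $(0,x_1]$. If $m=0$, then $\nu$ vanishes near zero.

The role of a few exceptional eigenvalues of an unstable process is known from rate-distortion theory [25], [26]. We prove the form we need.

**Lemma 12.** *For $n>2p$ and all $x>0$, we have $|\#\{r:\tau_r\le x\}-n\nu(x)|\le2p$. Moreover,*
$$\frac12\sum_{r\le2p}\log\frac1{\alpha_r}=nH_++O(\log n).$$

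*Proof.* The matrix $\mathsf A_n$ differs in at most $p$ rows from a circulant matrix whose singular values are $|a(z)|$, with $z$ ranging over the $n$th roots of unity. By interlacing, the two counting functions differ by at most $p$. The set $\{|z|=1:|a(z)|\le x\}$ is a union of at most $p$ arcs, so the number of roots of unity in it is within $p$ of $n\nu(x)$. This proves the first claim.

In all cases $\nu(x)\le Cx^{1/p}$. The first claim gives $n\nu(\tau_{2p+1})\ge1$, so $\tau_{2p+1}\ge x_0:=(Cn)^{-p}$. Therefore
$$\sum_{r>2p}\ln\frac{x_1}{\tau_r}=\int_{x_0}^{x_1}\#\{r>2p:\tau_r\le x\}\frac{dx}x=n\int_0^{x_1}\nu(x)\frac{dx}x+O(\log n).$$
The last integral is the mean of $\ln(x_1/|a|)$ over the unit circle. By Jensen's formula, the mean of $\log|a|$ is $H_+$. Thus $\sum_{r>2p}\log\tau_r=nH_++O(\log n)$. Since $\prod_r\tau_r=\det\mathsf A_n=1$, the second claim follows from (16). ∎

We apply Lemma 8 in each of the three cases.

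1. If $H_+>0$, take $\mathcal R_0=[2p]$, $\beta_r=1/(2\alpha_r)$ and $d=0$. Condition (3) holds for large $n$. Lemma 12 gives $\log L\ge nH_+-O(\log n)$.

2. If $m\ge1$, take $\mathcal R_0=\emptyset$, $b=3$ and $d=\lfloor c_1(n^{2m}\log n)^{1/(2m+1)}\rfloor$. By Lemma 12 and (16), the first $3d$ modes have $\alpha_r\le\bar\alpha=C(d/n)^{2m}$. So (3) holds for small $c_1$, and $\log L=d\log3$.

3. If $m=0$, take $\mathcal R_0=\emptyset$, $\bar\alpha=\ln(1+x_1^2/\sigma_W^2)$, $d=\lfloor c_1\log n\rfloor$ and $b=\lfloor n/d\rfloor$. Again (3) holds for small $c_1$, and $\log L\ge c(\log n)^2$.

Replacing $n$ by $n-\lceil\sqrt n\rceil$ gives codes of total length at most $n$ with the same asymptotics. ∎

### D. Converse Proof of Theorem 5

By the first inequality in (7) and Lemma 12, the first $2p$ modes contribute at most $nH_++O(\log n)$ to $I_h$. They contribute at most $2p$ to $\sum_r\rho_r^{2h}$.

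The counting function of the remaining singular values is at most $n\nu(x)$. By (16), their contribution $I_h'$ to $I_h$ satisfies
$$I'_h\le\frac n2\int\log\frac1{1-e^{-chx^2}}\,d\nu(x)\le\begin{cases}Cnh^{-1/(2m)},&m\ge1,\\ Cne^{-ch},&m=0.\end{cases}$$
For $m\ge1$, we used that the integrand is decreasing, the bound $\nu(x)\le Cx^{1/m}$, and the substitution $y=hx^2$. The contribution of these modes to $\sum_r\rho_r^{2h}$ is at most $2I'_h$. Lemma 9 now gives
$$\log\log N_{\rm all}(n)\le nH_++C(h\log n+I'_h).$$
Choose $h=\lceil(n/\log n)^{2m/(2m+1)}\rceil$ if $m\ge1$, and $h=\lceil C\log n\rceil$ if $m=0$. The second term then has the order stated in part 2 or part 3, respectively. In particular it is $o(n)$, which also proves part 1. ∎

## IV. Average Distortion

In (1), identification and estimation do not compete. They do compete when the object must be illuminated with limited energy.

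Let the $S_t$ be i.i.d. standard normal, and consider
$$Y_{\ell,t}=X_{\ell,t}+\sqrt{e_t}\,S_t+Z_{\ell,t}.$$
The probing energies $e_t\ge0$ are part of the code. They are fixed before the block and depend on neither the identities nor the outputs. Each sender's minimum mean squared error at time $t$ is $1/(1+e_t)$. For $D\in(0,1)$, we require
$$\frac1n\sum_te_t\le Q,\qquad\frac1n\sum_t\frac1{1+e_t}\le D.\tag{17}$$
By convexity, (17) is feasible exactly when $Q\ge Q_D:=1/D-1$.

**Theorem 13.** *Let $N$ be $N_{\rm ID}(n)$ or $N_{\rm all}(n)$, maximized over fixed schedules that satisfy (17). If $Q>Q_D$, then for all sufficiently large $n$,*
$$c\sqrt{Q-Q_D}\le\frac{\log\log N}{\sqrt{n\log n}}\le C\sqrt{Q-Q_D},$$
*with absolute constants $c,C$. If $Q=Q_D$, then $\log\log N=\Theta((\log n)^2)$, with constants depending on $D$.*

*Proof.* This is the model (1) with eigenvalues $s_t=e_t$. Put $\Delta=Q-Q_D$. Summing the identity
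$$\frac1{1+e}-D+D^2(e-Q_D)=D^2\frac{(e-Q_D)^2}{1+e}$$
over the schedule and using (17) gives
$$\sum_t\frac{(e_t-Q_D)^2}{1+e_t}\le n\Delta .\tag{18}$$
If $\Delta=0$, then every $e_t$ equals $Q_D$, and part 3 of Theorem 5 applies with $a(z)=z$. Assume from now on that $\Delta>0$.

For the direct part, spend $Q_D$ at every time, and an additional $n\Delta/(3d)$ at each of the first $3d$ times. These $3d$ modes have $\alpha_t\le3d/(n\Delta)$. Apply Lemma 8 at length $n-\lceil\sqrt n\rceil$, with $\mathcal R_0=\emptyset$, $b=3$ and $d=\lfloor c\sqrt{n\Delta\log n}\rfloor$. Condition (3) holds for a small absolute $c$, and the lower bound follows.

For the converse, note that $(e-Q_D)^2/(1+e)\ge e/6$ when $e\ge2/D$. By (18), the energies $e_t\ge2/D$ sum to at most $6n\Delta$. Since $\alpha_t\ge1/(1+e_t)$, the first inequality in (7) shows that each of these modes contributes at most $e_t/h$ to $I_h$. All other modes have $\rho_t\le2/(2+D)$. With $h=\lceil\sqrt{n\Delta/\log n}\rceil$, we get
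$$\Phi_n\le h\log n+6n\Delta/h+o(1)\le8\sqrt{n\Delta\log n}$$
for large $n$, uniformly in the schedule. Theorem 3 completes the proof. ∎

## V. Conclusion and Discussion

With two separate senders, the value of a sensed state can be told apart from the value of feedback. For additive Gaussian channels and a Gaussian state, $\Phi_n$ measures that value up to absolute constants, and identification attains it.

For autoregressive states, the dynamics select the scale of growth, while the signal-to-noise ratio affects at most the constants. Instability gives a double-exponential capacity equal to $H_+$. A diffusing object gives $\log\log N=n^{2/3+o(1)}$, and an object with white random acceleration gives $n^{4/5+o(1)}$. Theorem 13 shows a conflict of design for memoryless states: estimation prefers constant illumination, whereas identification prefers a few strong pulses.

Three questions remain open. We have not found the leading constants in parts 2 and 3 of Theorem 5 or in Theorem 13. Our converse does not cover probing energies that adapt to the feedback, because the random maps would then depend on the identities. Finally, the maps of Lemma 10 rely on the Gaussian decomposition into independent modes. Lemma 11 itself uses only (10) and the finiteness of $R_h$, so it would give a converse for any other state process for which coalescing maps can be built.

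## References

[1] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, pp. 15–29, 1989.

[2] R. Ahlswede and G. Dueck, "Identification in the presence of feedback—a discovery of new capacity formulas," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, pp. 30–36, 1989.

[3] M. Wiese, W. Labidi, C. Deppe, and H. Boche, "Identification over additive noise channels in the presence of feedback," *IEEE Trans. Inf. Theory*, 2023.

[4] M. Kobayashi, G. Caire, and G. Kramer, "Joint state sensing and communication: Optimal tradeoff for a memoryless case," in *Proc. IEEE ISIT*, 2018.

[5] W. Labidi, Y. Zhao, C. Deppe, and H. Boche, "Joint identification and sensing for discrete memoryless channels," *Entropy*, vol. 27, no. 1, art. 12; arXiv:2305.06627.

[6] Y. Zhao, W. Labidi, H. Boche, E. Jorswieck, and C. Deppe, "An achievable rate-distortion region of joint identification and sensing for multiple access channels," arXiv:2408.10912.

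[7] Y. Zhao, H. Boche, and C. Deppe, "Joint identification and sensing with noisy feedback: A task-oriented communication framework for 6G," arXiv:2603.29649.

[8] V. Gholamian, M. A. Mross, R. Ferrara, E. A. Jorswieck, and C. Deppe, "Joint identification, transmission, and sensing over state-dependent channels with noiseless feedback," arXiv:2610.19784.

[9] A. Ambainis, "Communication complexity in a 3-computer model," *Algorithmica*, vol. 16, no. 3, pp. 298–301, 1996.

[10] I. Newman and M. Szegedy, "Public vs. private coin flips in one round communication games," in *Proc. ACM STOC*, 1996.

[11] L. Babai and P. G. Kimmel, "Randomized simultaneous messages: Solution of a problem of Yao in communication complexity," in *Proc. IEEE Conf. Computational Complexity*, 1997.

[12] M. Bavarian, D. Gavinsky, and T. Ito, "On the role of shared randomness in simultaneous communication," in *Proc. ICALP*, 2014; arXiv:1508.06395.

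[13] C. L. Canonne, V. Guruswami, R. Meka, and M. Sudan, "Communication with imperfectly shared randomness," arXiv:1411.3603.

[14] S. Kundu and O. Lalonde, "Non-local games and communication complexity with noisy entanglement," arXiv:2609.05122.

[15] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[16] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM SODA*, 2012.

[17] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Structures & Algorithms*, vol. 9, 1996.

[18] D. B. Wilson, "Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP)," in *Monte Carlo Methods*, Fields Inst. Commun., vol. 26, 2000.

[19] R. Arratia, *Coalescing Brownian Motions on the Line*, Ph.D. thesis, Univ. of Wisconsin–Madison, 1979.

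[20] M. Charikar, "Similarity estimation techniques from rounding algorithms," in *Proc. ACM STOC*, 2002.

[21] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, 1973.

[22] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[23] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[24] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[25] R. M. Gray, "Information rates of autoregressive processes," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[26] T. Hashimoto and S. Arimoto, "On the rate-distortion function for the nonstationary Gaussian autoregressive process," *IEEE Trans. Inf. Theory*, vol. 26, 1980.
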